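# Minimax $L_1$ Rates For Unbounded Densities Generated By Smooth Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation in $L_1$ of a density $f$ on $\mathbb R^d$ whose poles have unknown number, position and shape. We assume that $f$ is the density of $g(U)$, where $U$ has an unknown $\beta$-Hölder density on $[0,1]^m$, $m\ge d$, and $g$ is an unknown $(\beta+1)$-Hölder map that may have critical points. The strength of the poles is limited by $\int_Af\le M|A|^\alpha$, with $0<\alpha\le1$. Our lower bounds require the constants defining this class to be large enough. If $\gamma=\beta+d-m>0$, the minimax risk is $n^{-\theta}$ up to a logarithmic factor, where
$$\theta=\min\Big\{\frac{\beta}{2\beta+d},\ \frac{\alpha\gamma}{\alpha\gamma+m}\Big\}.$$
There is no logarithmic factor when the first term is strictly the smaller. One estimator satisfies the upper bounds without knowledge of $m$, $\beta$ or $\alpha$. Uniformly consistent estimation is possible if and only if $\gamma\ge0$. For $d=1$, the maximal risk of the Bernstein estimator with any nonrandom degree is at least of order $n^{-\alpha/(2\alpha+1)}$.

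*Key words and phrases.* Unbounded density, minimax rate, image measure, Sard's theorem, Bernstein estimator.
*MSC 2020:* 62G07, 62C20, 58K05.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations with law $P$, empirical measure $P_n$ and an unknown, possibly unbounded density $f$ on $\mathbb R^d$. For a density on $[0,1]$, the Bernstein estimator of Vitale (1975) is
$$\hat f_k(x)=(k+1)\sum_{i=0}^kP_n\Big(\Big(\frac i{k+1},\frac{i+1}{k+1}\Big]\Big)b_{ki}(x),\qquad b_{ki}(x)=\binom kix^i(1-x)^{k-i}.\tag{1}$$
For $f$ continuous on $(0,1)$ and suitable degrees, Bouezmarni and Rolin (2003) proved that $\hat f_k$ converges uniformly on interior compact sets, and that it diverges at $0$ when $f$ does. They also simulated the mixtures $0.4\,\mathrm{Beta}(\alpha,6)+0.6\,\mathrm{Beta}(4,2)$ for $\alpha=0.7,0.5,0.3$, and found that the best $L_1$ error grows as the pole gets stronger. This raises a basic question: how much of the cost of a pole is unavoidable?

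An answer needs a notion of smoothness that allows poles. Each of the three mixtures is the law of $U^{10}$, where $U$ has a polynomial density. More generally, poles appear when a smooth density passes through a smooth map with critical points. For $m\ge d$, $\beta>0$ and $0<\alpha\le1$, we therefore define $\mathcal F=\mathcal F(m,\beta,\alpha,L,M)$ as the class of densities $f$ on $\mathbb R^d$ satisfying two conditions.

**(A1)** $f$ is the density of $g(U)$, where $U$ has a density $\rho$ on $[0,1]^m$, $\|\rho\|_{C^\beta}\le L$ and $\|g\|_{C^{\beta+1}}\le L$.

**(A2)** $\int_Af\le M|A|^\alpha$ for every Borel set $A$, where $|A|$ is its Lebesgue measure.

Both $\rho$ and $g$ are unknown, and $U$ is not observed. Condition (A2) admits the pole $x^{\alpha-1}$, and for $\alpha=1$ it says that $f$ is bounded. The three mixtures belong to such a class, with their own $\alpha$, for every $\beta$. Ordinary $\beta$-Hölder densities on $[0,1]^d$ correspond to a projection $g$. In general $f$ may be infinite along unknown hypersurfaces that cross or have cusps.

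We determine the exponent of the minimax risk
$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_1$$
when $L$ and $M$ are large enough. Put $\gamma=\beta+d-m$ and, if $\gamma>0$,
$$\theta=\min\Big\{\frac{\beta}{2\beta+d},\frac{\alpha\gamma}{\alpha\gamma+m}\Big\},\qquad\alpha^*=\frac{m\beta}{\gamma(\beta+d)}.\tag{2}$$

| Case | Order of $R_n$ |
|---|---|
| $\gamma>0$, $\alpha>\alpha^*$ | $n^{-\beta/(2\beta+d)}$ |
| $\gamma>0$, $\alpha\le\alpha^*$ | $n^{-\alpha\gamma/(\alpha\gamma+m)}$, within a factor $(\log n)^{d+2}$ |
| $\gamma=0$ | tends to zero, more slowly than every power of $n$ |
| $\gamma<0$ | bounded away from zero, even for $\alpha=1$ |

The first rate is the classical one for bounded $\beta$-Hölder densities. Thus poles cost nothing in rate up to a critical strength, and they cost a power of $n$ beyond it. For $m=d$ the critical value is $\alpha^*=d/(\beta+d)$.

Section 2 proves these results. Section 3 selects the parameters of our estimator from the data and compares the optimal rate with that of (1).

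## 2 Main Results

Poles at an end point were treated by Marron and Ruppert (1994) with transformations, and by Bouezmarni and Scaillet (2005) with asymmetric kernels. Rates for unbounded univariate densities are known in Besov classes (Birgé, 2014; Sart, 2021) and under shape constraints (Baraud, Halconruy and Maillard, 2022).

The model $X=g(U)$ has been studied in two forms. Puchkin et al. (2024) take $m=d$ and keep $Dg$ uniformly invertible, so that $f$ is bounded and Hölder; see also Wang and Marzouk (2022). Stéphanovitch, Aamari and Levrard (2024) allow any smooth $g$, but use Wasserstein and weaker losses, which do not control $L_1$. Bounds of type (A2) for polynomial maps are studied by Kosov and Zhukova (2026). We know of no earlier minimax rate in $L_1$ for this model when $g$ may have critical points.

Our starting point is the method of Yomdin (1983), who bounded the set of near-critical values of $g$ by replacing $g$ with polynomials on small cubes. We need information on the density as well. We show that, outside a small set, the density contributed by each cube is $\beta$-smooth relative to its own size, in coordinates determined by the polynomials alone. Condition (A2) then shows that the small sets carry little probability, which reduces both the bias and the variance.

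Write $s=\beta+1$. The norm $\|F\|_{C^t}$ is the maximum of the sup norms of the derivatives of order at most $l=\lceil t\rceil-1$ and the $(t-l)$-Hölder constants of those of order $l$. For maps we take the maximum over the coordinates. We use freely the standard Hölder bounds on boxes for products, for compositions with $C^s$ maps, and for inverses of $C^s$ maps close to the identity. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and the parameters of $\mathcal F$.

We begin with the approximation error.

**Proposition 2.1** *Let $\gamma>0$, $J\ge0$ and $\eta_0,\dots,\eta_J\in(0,1]$. There are finite sets $\mathcal H_0,\dots,\mathcal H_J\subset L_1(\mathbb R^d)$ such that:*

*(i) each $h\in\mathcal H_j$ vanishes outside a set of measure at most $C(j+1)^d2^{-j\gamma}$;*

*(ii) $\log\#\mathcal H_j\le C(j+1)^{d+1}2^{jm}\eta_j^{-d/\beta}$;*

*(iii) for each $f\in\mathcal F$ there are $h_j\in\mathcal H_j$ with*
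$$\Big\|f-\sum_{j=0}^Jh_j\Big\|_1\le C\sum_{j=0}^J(j+1)^d2^{-j\alpha\gamma}\eta_j+C(J+1)^d2^{-J\alpha\gamma}.$$

The proof rests on two lemmas. Put $r=\lceil s\rceil+1$. Call a $C^r$ function $F$ on $\mathbb R^N$ *moderate* if $|\partial^aF|\le C|F|$ for all $|a|\le r$. By Gronwall's inequality, such a function either vanishes identically or has no zero, and its values at points a bounded distance apart are comparable. Products, real powers of positive functions and sums of nonnegative functions preserve this property. A bounded moderate function has bounded derivatives up to order $r$.

"Subanalytic" will mean globally subanalytic; every semialgebraic function is of this kind. We use the preparation theorem of Parusiński (1994) and Lion and Rolin (1997), as stated in Theorem 2.4 of Cluckers and Miller (2011).

> Take finitely many subanalytic functions of $(\xi,t)$ on a subanalytic set whose fibres in $t\in\mathbb R$ are bounded. The set has a finite subanalytic partition into graphs of functions of $\xi$ and bands $\{\xi\in D,\ t_1(\xi)<t<t_2(\xi)\}$. For each band there is a subanalytic function $t_0(\xi)$, whose graph misses the band, such that each given function equals $\mu_0V(\mu_1,\dots,\mu_l)$ on the band. Here $\mu_i=c_i(\xi)|t-t_0(\xi)|^{e_i}$, with $c_i$ subanalytic and $e_i$ rational. The map $(\mu_1,\dots,\mu_l)$ is bounded, and $V$ is analytic and nonzero near the closure of its range.

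The first lemma is a variant of the Yomdin–Gromov parametrization, with relative bounds on the derivatives. Related constructions appear in Binyamini and Novikov (2019) and Cluckers, Pila and Wilkie (2020).

**Lemma 2.1** *Let $I_1,\dots,I_N$ be bounded open intervals, and take finitely many subanalytic functions $F_j(\lambda,x)$ of a parameter $\lambda\in\mathbb R^e$ and of $x\in I_1\times\dots\times I_N$. There is a constant $C$, depending only on these data, such that for every $\lambda$ there are at most $C$ maps $\varphi:\mathbb R^N\to I_1\times\dots\times I_N$ with the following properties.*

*(a) Each $\varphi$ is a $C^r$ diffeomorphism onto its image, and $\varphi_i$ depends only on $y_1,\dots,y_i$.*

*(b) For each $i$, the distinct maps among the $(\varphi_1,\dots,\varphi_i)$ have disjoint images, which cover $I_1\times\dots\times I_i$ up to a null set.*

*(c) $|\partial_i\varphi_i|\le Ce^{-|y_i|}$, and $\varphi_i$, $\partial_i\varphi_i$ and $F_j(\lambda,\varphi)$ are moderate with constant $C$.*

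**Proof of Lemma 2.1.** We use induction on $N$; the case $N=0$ is trivial. Add the function $x_N$ to the list, and apply the preparation theorem with $t=x_N$ and $\xi=(\lambda,x_1,\dots,x_{N-1})$. After splitting its base, each band has the form
$$\{\xi\in D,\ \ a(\xi)<\pm(t-t_0(\xi))<a(\xi)+b(\xi)\},$$
with a fixed sign, $a\ge0$ and $0<b\le|I_N|$. Apply the induction hypothesis to the functions $1_D,a,b,c_i$ of all the bands together, each extended by zero outside its base.

Let $\varphi'$ be one of the resulting maps. Each $1_D(\lambda,\varphi')$ is continuous, hence constant. For every band for which this constant is $1$, put
$$\varphi=(\varphi',\varphi_N),\qquad\varphi_N=t_0\pm\{a+b\,\sigma(y_N)\},\qquad\sigma(y)=\frac1{1+e^{-y}},$$
where $t_0,a,b$ are evaluated at $(\lambda,\varphi')$.

The functions $\sigma$ and $\sigma'$ are moderate. So, therefore, are $|\varphi_N-t_0|=a+b\sigma$, the derivative $\partial_N\varphi_N=\pm b\sigma'$, and all the $\mu_i$ composed with $\varphi$. Since $\mu_1,\dots,\mu_l$ are bounded, the factor $V(\mu_1,\dots,\mu_l)$ has bounded derivatives in $y$ and is bounded away from zero, uniformly in $\lambda$. Hence every prepared function, including $\varphi_N$, is moderate. As $\sigma'(y)\le e^{-|y|}$, this proves (c). Properties (a) and (b) follow from the construction, because the graphs are null sets. ■

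The second lemma is the central step.

**Lemma 2.2** *Let $K\ge1$, $\Omega=(-K,K)^d$, $0<\delta\le1$ and $\Lambda=1+\log(1/\delta)$. Let $p:[0,1]^m\to\Omega$ and $q:[0,1]^m\to\mathbb R$ be polynomials of degree at most $\lceil\beta\rceil$, and suppose that the minor $\det(\partial_jp_i)_{i,j\le d}$ is not identically zero.*

*There are a Borel set $B\subset\Omega$ with $|B|\le C\delta\Lambda^d$, and at most $C\Lambda^d$ diffeomorphisms $x_i$ of $[0,1)^d$ onto sets that partition $\Omega\setminus B$, all determined by $(p,q,\delta,K)$, with the following property. If*
$$\rho\ge0,\qquad\|g-p\|_{C^s}\le K\delta,\qquad\|\rho-q\|_{C^\beta}\le K\delta,$$
*then the image of $\rho(u)\,du$ under $g$ has on $\Omega\setminus B$ a density $f$ for which $H_i=(f\circ x_i)\,|\det Dx_i|$ satisfies*
$$\|H_i\|_{C^\beta}\le C(\inf H_i+\delta).\tag{3}$$
*The constant $C$ depends only on $m,d,\beta,K$.*

**Proof of Lemma 2.2.**

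*Step 1: coordinates adapted to $p$.* For $(x,v)\in\Omega\times(0,1)^{m-d}$, consider the points $u\in(0,1)^m$ with $p(u)=x$, $(u_{d+1},\dots,u_m)=v$ and nonzero minor. By Bézout's theorem there are at most $\lceil\beta\rceil^d$ of them. Let $u^\nu(x,v)$ be the $\nu$-th in lexicographic order, and let $W_\nu(x,v)$ be the reciprocal of the absolute value of the minor there. Set both equal to zero if there is no $\nu$-th point.

The functions $W_\nu$, $q(u^\nu)$ and the coordinates of $u^\nu$ are semialgebraic in $(x,v)$ and the coefficients of $p$ and $q$. Apply Lemma 2.1 to them, with these coefficients as the parameter. Write the new variable as $(y,z)\in\mathbb R^d\times\mathbb R^{m-d}$.

Keep the pairs $(\varphi,\nu)$ for which $W_\nu\circ\varphi$ is not identically zero, and hence has no zero. For each pair put
$$u(y,z)=u^\nu(\varphi(y,z)),\qquad\omega=(W_\nu\circ\varphi)\,|\det D\varphi|,\qquad x(y)=(\varphi_1,\dots,\varphi_d)(y).$$
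We call $x$ the base map of the pair. Then $p(u(y,z))=x(y)$, the functions $\omega$ and $q\circ u$ are moderate, and $u$ and $x$ have bounded derivatives up to order $r$. The minor vanishes only on a null set. So the change of variables formula gives, for Borel $\Phi\ge0$,
$$\int_{[0,1]^m}\Phi=\sum_{\text{pairs}}\iint\Phi(u(y,z))\,\omega(y,z)\,dy\,dz.\tag{4}$$
When $m=d$ there is no integration in $z$.

*Step 2: the set $B$.* For a base map $x$, the function $\mathrm{Jac}=|\det Dx|=\prod_{i\le d}|\partial_i\varphi_i|$ is moderate and at most $Ce^{-|y|_1}$. Let $K_1\ge1$ be a large constant, to be fixed in Step 3. Call the cube $y_0+[0,1)^d$, $y_0\in\mathbb Z^d$, *good* for $x$ if $\mathrm{Jac}(y_0)\ge K_1\delta$.

There are at most $C\Lambda^d$ good cubes. Let the $x_i$ be the restrictions of the base maps to their good cubes, translated to $[0,1)^d$. Let $B$ be the rest of $\Omega$. By (b),
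$$|B|\le C\sum_{y_0\in\mathbb Z^d}\min(K_1\delta,e^{-|y_0|_1})\le CK_1\delta\Lambda^d.$$

*Step 3: passing from $p$ to $g$.* Fix $x$ and a good cube, and put $V_l=y_0+[-l,1+l]^d$. By Cramer's rule, the vector field $\delta\,Dx(y)^{-1}e$ and its derivatives in $(y,e)$ up to order $r-1$ are bounded by $C/K_1$ on $V_3\times[-K,K]^d$. Here $C$ does not depend on $K_1$.

For large $K_1$, the time-one flow $\Psi(y,e)$ of this field is therefore defined for $y\in V_2$. Moreover $\Psi(y,e)-y$ and its derivatives up to order $r-1$ are bounded by $C/K_1$. Along the flow $x$ has velocity $\delta e$, so
$$x(\Psi(y,e))=x(y)+\delta e.\tag{5}$$

This has two consequences. First, if $g(u)\in x(V_0)$, then (5) with $e=(p-g)(u)/\delta$ shows that $p(u)\in x(V_1)$. By (b), the mass sent by $g$ into $x(V_0)$ comes in (4) only from pairs with base map $x$, and only from $y\in V_1$. Second, for such a pair and $y\in V_2$,
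$$g(u(y,z))=x(Y_z(y)),\qquad Y_z(y)=\Psi\big(y,\ \delta^{-1}(g-p)(u(y,z))\big).$$
Uniformly in $z$, we have $\|Y_z-\mathrm{id}\|_{C^s}\le C/K_1$. Fix $K_1$ so large that $Y_z$ is injective and has an inverse $Y_z^{-1}:V_0\to V_1$ with $C^s$ norm at most $C$ and Jacobian between $1/2$ and $2$.

*Step 4: the density.* By (4), the required density exists. In the coordinates $y\in V_0$ it is
$$H(y)=\sum\int\big[(\rho\circ u)\,\omega\big]\big(Y_z^{-1}(y),z\big)\,\det DY_z^{-1}(y)\,dz,$$
where the sum is over the pairs with base map $x$. Put
$$a=\sum\int|q(u(y_0,z))|\,\omega(y_0,z)\,dz.$$
Since $\omega$ is moderate, (4) with $\Phi=1$ gives $\sum\int\omega(y_0,z)\,dz\le C$. On $V_1$ we have
$$\|\omega(\cdot,z)\|_{C^\beta}\le C\omega(y_0,z),\qquad\|\rho(u(\cdot,z))\|_{C^\beta}\le C|q(u(y_0,z))|+C\delta,$$
where the second bound comes from writing $\rho=q+(\rho-q)$. Hence $\|H\|_{C^\beta}\le C(a+\delta)$.

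In the other direction, $\rho\ge0$ implies $\rho\ge|q|-K\delta$. As $q\circ u$ and $\omega$ are moderate, it follows that $H\ge ca-C\delta$ on $V_0$. These two bounds give (3). ■

**Proof of Proposition 2.1.** Let $f\in\mathcal F$ be generated by $(g,\rho)$. Let $\mathcal D_j$ be the partition of $[0,1]^m$ into dyadic cubes of side $\ell=2^{-j}$, and put $\delta=\ell^\beta$. For $Q\in\mathcal D_j$ with lower corner $u_Q$, let $f_Q$ be the density of the image of $\rho1_Q\,du$ under $g$. Put
$$g_Q(u)=\ell^{-1}g(u_Q+\ell u),\qquad\rho_Q(u)=\rho(u_Q+\ell u).$$

By Taylor's theorem, $g_Q$ and $\rho_Q$ are within $C\delta$, in $C^s$ and $C^\beta$ respectively, of polynomials $p$ and $q$ of degree at most $\lceil\beta\rceil$. The coefficients are bounded by $C$, except that $|p(0)|\le C/\ell$. Round them to multiples of $\delta$. Then add $\varepsilon(u_1,\dots,u_d)$ to $p$, where $\varepsilon\in[0,\delta]$ is chosen as a function of the rounded $p$ so that the minor is not identically zero. The pair $(p,q)$ now takes at most $e^{C(j+1)}$ values.

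Choose $K=K(m,d,\beta,L)$ large enough that Lemma 2.2 applies to $p-p(0)$, $q$, $g_Q-p(0)$ and $\rho_Q$, and that $g_Q-p(0)$ takes its values in $\Omega$. Transport the conclusion by $x\mapsto\ell(p(0)+x)$. We obtain a box containing the support of $f_Q$, and in it an exceptional set $B_Q$ with
$$|B_Q|\le C\ell^{d+\beta}(j+1)^d.\tag{6}$$
The rest of the box is partitioned into at most $C(j+1)^d$ charts, in which $f_Q$ becomes $\ell^mH_i$.

Choose $a_i\in\{\delta,2\delta,4\delta,\dots\}$ between $\inf H_i+\delta$ and twice this number. Since $\inf H_i\le\int\rho_Q\le L$, there are at most $C(j+1)$ possible values. By (3), $H_i/a_i$ lies in a fixed ball of $C^\beta$. That ball has a sup-norm $\eta_j$-net of log-cardinality at most $C\eta_j^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1959).

Replace $H_i$ by $a_i$ times the net point nearest to $H_i/a_i$. The pointwise error is at most $2\eta_j(H_i+\delta)$. This defines a function $\tilde f_Q$, zero outside the charts, such that for every Borel set $E$,
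$$\int_{E\setminus B_Q}|f_Q-\tilde f_Q|\le2\eta_j\int_Ef_Q+C\eta_j\ell^{m+\beta}(j+1)^d.\tag{7}$$
The logarithm of the number of possible pairs $(B_Q,\tilde f_Q)$ is at most $C(j+1)^{d+1}\eta_j^{-d/\beta}$.

We now combine the scales. Let $E_Q$ be the intersection of the sets $B_{Q'}$ over the dyadic cubes $Q'$ strictly containing $Q$, with $E_Q=\mathbb R^d$ for the unit cube. The function $f_Q1_{E_Q\cap B_Q}$ is the sum of $f_{Q''}1_{E_{Q''}}$ over the children $Q''$ of $Q$. By induction,
$$f=\sum_{j=0}^J\sum_{Q\in\mathcal D_j}f_Q1_{E_Q\setminus B_Q}+\sum_{Q\in\mathcal D_J}f_Q1_{E_Q\cap B_Q}.\tag{8}$$

Put $h_j=\sum_{Q\in\mathcal D_j}\tilde f_Q1_{E_Q\setminus B_Q}$, and let $\mathcal H_j$ be the set of all functions so obtained. Each is determined by the pairs $(B_Q,\tilde f_Q)$ of level $j$ and the polynomials of the earlier levels. This gives (ii).

For $j\ge1$, the sets $E_Q$ of level $j$ lie in $A_j=\bigcup_{Q\in\mathcal D_{j-1}}B_Q$, and (6) gives $|A_j|\le C(j+1)^d2^{-j\gamma}$. For $j=0$, let $A_0$ be the box associated with the unit cube. This gives (i).

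By (A2), $P(A_j)\le C(j+1)^d2^{-j\alpha\gamma}$. Summing (7) over $\mathcal D_j$ bounds the error at level $j$ by
$$2\eta_jP(A_j)+C\eta_j(j+1)^d2^{-j\beta}.$$
The last sum in (8) has integral at most $P(A_{J+1})$. Since $\alpha\gamma\le\beta$, (iii) follows. ■

We turn to the random error. Given finite sets $\mathcal H_0,\dots,\mathcal H_J$, put
$$\mathcal H=\mathcal H_0+\dots+\mathcal H_J,\qquad\mathcal T=\{\operatorname{sign}(h-h'):h,h'\in\mathcal H\}.$$
We use the minimum distance estimator of Yatracos (1985):
$$\hat h=\arg\min_{h\in\mathcal H}\max_{t\in\mathcal T}\Big|\int th-P_nt\Big|,\qquad\hat f=\hat h_+\Big/\int\hat h_+.\tag{9}$$
If $\hat h_+=0$, let $\hat f$ be any fixed density. The usual bound involves only $\log\#\mathcal H$, and is too weak here. The next proposition uses the small supports of the finer terms.

**Proposition 2.2** *Suppose that $P(h\ne0)\le w_j$ for all $h\in\mathcal H_j$, and put $D_j=1+\sum_{i\le j}\log\#\mathcal H_i$. Then, with an absolute constant $C$,*
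$$\mathbb E\|\hat f-f\|_1\le6\min_{h\in\mathcal H}\|h-f\|_1+C\sum_{j=0}^J\Big(\sqrt{\frac{w_jD_j}n}+\frac{D_j}n\Big).$$

**Proof of Proposition 2.2.** Put $Z=\max_{t\in\mathcal T}|P_nt-Pt|$. For $h\in\mathcal H$, the test function $\operatorname{sign}(\hat h-h)$ and the definition of $\hat h$ give $\|\hat h-h\|_1\le2\|h-f\|_1+2Z$. Therefore
$$\|\hat f-f\|_1\le2\|\hat h-f\|_1\le6\|h-f\|_1+4Z.$$
For $h=\sum h_i$ and $h'=\sum h_i'$, let $t_j=\operatorname{sign}\sum_{i\le j}(h_i-h_i')$ and $t_{-1}=0$. Then $\operatorname{sign}(h-h')=\sum_j(t_j-t_{j-1})$.

The $j$-th increment is bounded by $2$ and vanishes wherever $h_j=h_j'=0$, so its second moment is at most $8w_j$. It ranges over at most $e^{2D_j}$ functions. By Bernstein's inequality and a union bound, the expected maximum of $|(P_n-P)(t_j-t_{j-1})|$ is at most $C(\sqrt{w_jD_j/n}+D_j/n)$. Summing over $j$ bounds $\mathbb EZ$. ■

The two propositions give the first main theorem.

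**Theorem 2.1 (Upper Bound)** *Let $\gamma>0$, and let $\theta$ and $\alpha^*$ be as in (2). For $n\ge2$ there is an estimator of the form (9) with*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_1\le Cn^{-\theta}(\log n)^{d+2}.$$
*If $\alpha>\alpha^*$, the logarithmic factor can be omitted.*

**Proof of Theorem 2.1.** Let $J$ be the largest integer with $2^{J(m+\alpha\gamma)}\le n$, and apply Proposition 2.1 with
$$\eta_j=\big(2^{j(m+\alpha\gamma)}/n\big)^{\beta/(2\beta+d)}.$$
The numbers $2^{jm}\eta_j^{-d/\beta}=n2^{-j\alpha\gamma}\eta_j^2$ increase geometrically, because $2\beta m>\alpha\gamma d$. By (i), (ii) and (A2), Proposition 2.2 applies with
$$w_j=C(j+1)^d2^{-j\alpha\gamma},\qquad D_j\le C(j+1)^{d+1}n2^{-j\alpha\gamma}\eta_j^2.$$
Since $\eta_j\le1$ and $\eta_J\ge c$, we obtain
$$\mathbb E\|\hat f-f\|_1\le C\sum_{j=0}^J(j+1)^{d+1}2^{-j\alpha\gamma}\eta_j.$$
The sequence $2^{-j\alpha\gamma}\eta_j$ is geometric. Its first term is $n^{-\beta/(2\beta+d)}$, and its last is of order $n^{-\alpha\gamma/(\alpha\gamma+m)}$. This proves the general bound. Its ratio is $2^{\{m\beta-\alpha\gamma(\beta+d)\}/(2\beta+d)}$, which is less than one when $\alpha>\alpha^*$. In that case the sum is of the order of its first term. ■

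The second main theorem shows that the exponent cannot be improved.

**Theorem 2.2 (Lower Bound)** *There are $L_0$ and $c>0$, depending only on $m,d,\beta$, such that for $L,M\ge L_0$ and $n\ge2$,*
$$R_n\ge\begin{cases}c\,n^{-\theta}&\text{if }\gamma>0,\\ c\,(\log n)^{-3s}&\text{if }\gamma=0,\\ c&\text{if }\gamma<0.\end{cases}$$

We need a smooth function that is almost flat on many cubes and takes different values on all of them. The interleaving of digits used for this comes from the classical counterexamples related to Sard's theorem, which go back to Whitney (1935). The additional task here is to bound the density of the image.

Until the end of the proof of Theorem 2.2, constants depend only on $m,d,\beta$. Put $\kappa=m-d+1$, so that $\gamma=s-\kappa$. For $J\ge1$ and $0\le j\le J$ define
$$\ell=2^{-J},\qquad a_j=\min(1,\ell^\gamma)\,2^{-\kappa j},$$
$$\Gamma_j=\Big\{\sum_{i=1}^j\xi_ia_i:\xi_i\in\{0,1\}\Big\},\qquad\Theta=1+\sum_{j=0}^J2^ja_j^{1/s}.$$
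Note that $a_J\le\ell^s$. Since $2^ja_j^{1/s}=(a_02^{j\gamma})^{1/s}$, we have $\Theta\le C$ if $\gamma\ne0$, and $\Theta=J+2$ if $\gamma=0$.

**Lemma 2.3** *There are $T\in[1,\Theta]$ and an increasing function $S$ on $\mathbb R$, with $S(0)=0$ and $\|S'\|_{C^\beta}\le C$, such that:*

*(a) The interval $[0,T]$ contains $2^J$ disjoint intervals of length $\ell$, called steps, half of which lie in $[0,T/2]$. On each step $S$ has constant slope $\lambda=2^{-\kappa-1}a_J/\ell$. Its values at the left ends of the steps are the points of $\Gamma_J$.*

*(b) The image of Lebesgue measure on $[0,T]^\kappa$ under $G(t)=\sum_{i=1}^\kappa2^{i-1}S(t_i)$ has density at most $C\Theta^\kappa/a_0$.*

**Proof of Lemma 2.3.** The spacings between consecutive points of $\Gamma_J$ form a symmetric sequence. For $1\le j\le J$ it has $2^{j-1}$ terms of size $a_j-\sum_{j<i\le J}a_i\in[a_J,a_j]$. Starting at $0$, lay out one step for each point of $\Gamma_J$. Between consecutive steps insert a gap of length $\Delta^{1/s}$, where $\Delta$ is the corresponding spacing. The total length $T$ lies in $[1,\Theta]$.

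Let $\tau$ be the distribution function of the $\mathrm{Beta}(s,s)$ law, which belongs to $C^s(\mathbb R)$. Writing $t_0$ for the left end of a gap, set
$$S(t)=\lambda t+\sum_{\text{gaps}}\Delta'\,\tau\Big(\frac{t-t_0}{\Delta^{1/s}}\Big),\qquad\Delta'=\Delta-\lambda(\ell+\Delta^{1/s}).$$
We have $\lambda\ell\le a_J/4$ and $\lambda\le a_J^{1-1/s}/4$, so $\Delta/2\le\Delta'\le\Delta$. The derivatives of the summands have disjoint supports and bounded $C^\beta$ norms. This proves the bound on $S'$, and (a) holds by construction.

Let $\phi$ be the density of the image of Lebesgue measure on $[0,T]$ under $S$. Everywhere $\phi\le1/\lambda=C2^{-J}/a_J$. At a point $t$ of a gap, at distance $v$ from its nearer end,
$$S'(t)\ge cv^{s-1},\qquad\operatorname{dist}(S(t),\Gamma_J)\le a_J+\lambda v+Cv^s\le C_1(a_J+v^s),$$
with $C_1\ge1$. On the steps this distance is at most $a_J$, and it never exceeds $a_0$. Hence, for $0\le j<J$,
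$$2C_1a_{j+1}<\operatorname{dist}(x,\Gamma_J)\le2C_1a_j\quad\Longrightarrow\quad\phi(x)\le Ca_j^{1/s-1}.$$
Let $\phi_j$ be the density of the sum of a uniform point of $\Gamma_j$ and an independent uniform variable on $[-3C_1a_j,3C_1a_j]$. It is at least $c2^{-j}/a_j$ within distance $2C_1a_j$ of $\Gamma_J$. Therefore
$$\phi\le C\Big(\phi_J+\sum_{j<J}2^ja_j^{1/s}\phi_j\Big),\tag{10}$$
and the coefficients add up to at most $C\Theta$.

Now take independent variables $Z_i$ with densities $\phi_{j_i}$, and let $j=\min_ij_i$. In $\sum_i2^{i-1}Z_i$, the first $j$ digits of the $Z_i$ combine into a uniform point of $a_j\{0,\dots,2^{\kappa j}-1\}$. The sum also contains an independent uniform variable on an interval of length at least $a_j$. These two terms together have density at most $2/(a_j2^{\kappa j})=2/a_0$. The remaining independent terms cannot increase this bound. Expanding the product of $\kappa$ copies of (10) proves (b). ■

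**Proof of Theorem 2.2.** Taking $g$ to be a projection shows that $\mathcal F$ contains a $C^\beta$ neighbourhood of the uniform density among the densities on $[0,1]^d$. The classical lower bound for such a neighbourhood is $cn^{-\beta/(2\beta+d)}$; see Birgé (1986). It remains to prove the other bounds.

Fix smooth functions $\zeta,\chi_1:[0,1]\to[0,1]$, with $\zeta=1$ on $[0,1/3]$, $\zeta=0$ on $[2/3,1]$, $\chi_1=1$ on $[0,1/6]$ and $\chi_1=0$ on $[1/3,1]$. Fix also a smooth density $\chi_2$ supported in $[2/3,1]$. For $0<w\le1$ and a function $F$ with $\|F\|_{C^s}\le C$, put
$$\begin{aligned}\rho(u)&=w\chi_1(u_m)+\Big(1-w\int\chi_1\Big)\chi_2(u_m),\\ g(u)&=\big(u_1,\dots,u_{d-1},\ \zeta(u_m)F(u)+(1-\zeta(u_m))u_m\big).\end{aligned}\tag{11}$$
The norms in (A1) are bounded by a constant. Suppose that the image under $g$ of Lebesgue measure on $\{u_m\le1/3\}$ has density at most $D$. Then
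$$P(A)\le w\min(1,D|A|)+\min(1,C|A|)\le(wD^\alpha+C)|A|^\alpha.\tag{12}$$

Put $t(u)=(Tu_d,\dots,Tu_{m-1},3Tu_m)$. A *cell* is a box on which each of $u_1,\dots,u_{d-1}$ ranges over a dyadic interval of length $\ell$, each coordinate of $t(u)$ ranges over a step, and $u_m\le1/6$. There are $\ell^{-m}/2$ cells, and each has probability $\pi=w\ell^m/(3T^\kappa)$.

Fix a smooth nonzero function $\psi\ge0$, compactly supported in $(0,1)^m$, with $|\partial_d\psi|\le2^{-\kappa-2}$. For a cell $Q$, let $z_Q$ be the coordinatewise increasing affine map of $Q$ onto $[0,1]^m$. For $\epsilon=(\epsilon_Q)$ with entries in $\{0,1\}$, use in (11) the function
$$F_\epsilon(u)=\Theta^{-s}\Big\{G(t(u))+a_J\sum_Q\epsilon_Q\,\psi(z_Q(u))\Big\}.$$
Since $a_J\le\ell^s$ and $T\le\Theta$, we have $\|F_\epsilon\|_{C^s}\le C$.

On a cell $Q$, in the coordinates $z=z_Q(u)$,
$$F_\epsilon=\Theta^{-s}a_J\Big\{i_Q+\Big[2^{-\kappa-1}\sum_{i=1}^\kappa2^{i-1}z_{d-1+i}+\epsilon_Q\psi(z)\Big]\Big\}.$$
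Here $i_Q$ is an integer, and different $\kappa$-tuples of steps give different integers, by uniqueness of expansions in base $2^\kappa$. The square bracket has derivative at least $2^{-\kappa-2}$ in $z_d$. As $\psi$ vanishes at $z_d=0$ and $z_d=1$, the bracket takes its values in $[0,1/2]$.

Thus $g$ sends the cells into boxes that have disjoint interiors and do not depend on $\epsilon$. The law of $g(U)$ given $U\in Q$ is an affine copy of $\Pi_{\epsilon_Q}$, where $\Pi_0$ and $\Pi_1$ are two fixed laws with bounded densities. They are distinct because their means differ.

The image of Lebesgue measure on the cells therefore has density at most $C\Theta^s\ell^\kappa/a_J=C\Theta^s/a_0$. By Lemma 2.3(b), the rest of $\{u_m\le1/3\}$ contributes at most $C\Theta^{\kappa+s}/a_0$. Choose $w=a_0^\alpha\Theta^{-\kappa-s}$. By (12), all the resulting densities $f_\epsilon$ belong to $\mathcal F$ if $L_0$ is large enough.

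Let $J$ be the smallest positive integer with $na_0^\alpha\ell^m\le1$. Changing one $\epsilon_Q$ changes the law of the sample by at most $n\pi\le1/3$ in total variation. On the box of $Q$, the density $f_\epsilon$ depends only on $\epsilon_Q$, and its two versions are at $L_1$ distance $c\pi$. The lemma of Assouad (1983), that is, the sum of the two-point testing bounds over the boxes, gives
$$R_n\ge c\,\ell^{-m}\pi\ge c\,a_0^\alpha\,\Theta^{-2\kappa-s}.$$
If $\gamma>0$, then $\Theta\le C$ and $a_0^\alpha=\ell^{\alpha\gamma}\ge cn^{-\alpha\gamma/(\alpha\gamma+m)}$. If $\gamma=0$, then $a_0=1$, $\kappa=s$ and $\Theta\le C\log n$. If $\gamma<0$, then $a_0=1$ and $\Theta\le C$. ■

The boundary of consistent estimation is the smoothness condition in Sard's theorem, including the case of equality.

**Theorem 2.3 (Uniform Consistency)** *Let $L,M\ge L_0$. Then $R_n\to0$ if and only if $\beta+1\ge m-d+1$.*

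**Proof of Theorem 2.3.** Only the case $\gamma=0$ remains. Then $m>d$ and the derivatives of $g$ of order $m-d$ are Lipschitz. Bates (1993) proved that the critical values of such a map form a null set. We deduce that $\mathcal F$ is compact in $L_1$, by an argument of the kind used by Alexandrova, Bogachev and Pilipenko (1999).

Take $f_l\in\mathcal F$, generated by $(g_l,\rho_l)$. Along a subsequence, $g_l$, $Dg_l$ and $\rho_l$ converge uniformly to $g$, $Dg$ and $\rho$, which satisfy the norm bounds in (A1). By weak convergence the limit law satisfies the bound in (A2) on open sets, and hence on Borel sets. So it has a density $f\in\mathcal F$. By the theorem of Bates, the critical points of $g$ have $\rho$-measure zero.

Given $\varepsilon>0$, choose finitely many continuous functions $\chi_i\ge0$ with $\sum\chi_i\le1$ and $\int\rho\sum\chi_i>1-\varepsilon$. We take each $\chi_i$ supported inside a small ball on which $g$, completed by $m-d$ suitable coordinates of $u$, has a differential close to a fixed invertible matrix. For large $l$, the completed $g_l$ are also diffeomorphisms on that ball.

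By the change of variables formula, the images of $\chi_i\rho_l\,du$ under the completed maps have uniformly bounded densities, supported in a fixed bounded set, which converge pointwise. They converge in $L_1$, and so do their marginals. Hence $\limsup\|f_l-f\|_1\le2\varepsilon$, which proves compactness.

Finally, apply Proposition 2.2 with $J=0$ and $w_0=1$ to a finite $\varepsilon$-net of $\mathcal F$. This gives $\limsup R_n\le6\varepsilon$ for every $\varepsilon>0$. ■

**Remark 1** The constants in Theorem 2.2 do not depend on $\alpha$. Letting $\alpha\to0$ shows that, for $L\ge L_0$, no estimator is uniformly consistent under (A1) alone. Some restriction on the poles is therefore necessary.

**Remark 2** We have not determined whether a logarithmic factor is needed when $\alpha\le\alpha^*$, nor the exact order of $R_n$ when $\gamma=0$. If $\rho$ is required to be bounded away from zero, the upper bounds remain valid, but the construction (11) does not apply. We make no claim of computational efficiency for (9).

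## 3 Selection of the Smoothing Parameters

The estimator of Theorem 2.1 depends on $(m,\beta,\alpha,L)$, but not on $M$. We show that the data can choose these parameters with no loss in the bounds. We then bound what any nonrandom degree can achieve in (1).

### 3.1 Data-Splitting Method

We use minimum distance selection on a held-out sample, as in Devroye and Lugosi (2001). Let $m$ and $L$ range over the positive integers up to $n$. Let $\beta\le n$ and $\alpha\le1$ range over the positive multiples of $1/n$. For each choice with $m\ge d$ and $\gamma>0$, compute the estimator of Theorem 2.1 from the first half of the sample. Let $\mathcal H_0$ consist of these densities, of which there are at most $n^5$, and one fixed density. Define $\hat f^*$ by applying (9), with $J=0$, to the second half.

**Theorem 3.1** *On every class $\mathcal F$ with $\gamma>0$, the estimator $\hat f^*$ satisfies the bounds of Theorem 2.1, with a constant depending on the class.*

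**Proof of Theorem 3.1.** It suffices to consider large $n$. Let $\beta'$ and $\alpha'$ be the largest grid values not exceeding $\beta$ and $\alpha$. Then $\lceil\beta'\rceil=\lceil\beta\rceil$, $\beta'+d-m\ge\gamma/2$, and
$$\mathcal F\subset\mathcal F\big(m,\beta',\alpha',\lceil\sqrt m\,L\rceil,\max(M,1)\big).$$
The exponent $\theta'$ of the larger class is at least $\theta-C/n$, so $n^{-\theta'}\le Cn^{-\theta}$.

The constants of Theorem 2.1 stay bounded as $(\beta',\alpha')\to(\beta,\alpha)$. Indeed, our use of Lemma 2.1 depends on $\beta'$ only through $\lceil\beta'\rceil$, and the Hölder and entropy constants are uniform for $\beta'$ in a left neighbourhood of $\beta$. If $\alpha>\alpha^*$, the ratio of the final geometric sequence also stays bounded away from one.

Apply Proposition 2.2 with $w_0=1$, conditionally on the first half. The risk of $\hat f^*$ is at most six times that of this candidate, plus $C\sqrt{\log n/n}$. The last term is negligible because $\theta<1/2$. ■

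### 3.2 Comparison With the Bernstein Estimator

Let $d=1$, and let $\mathcal F_0$ be the set of members of $\mathcal F$ supported in $[0,1]$.

**Proposition 3.1** *If $L$ and $M$ are large enough, then*
$$\inf_{k\ge0}\ \sup_{f\in\mathcal F_0}\mathbb E\|\hat f_k-f\|_1\ge c\,n^{-\alpha/(2\alpha+1)}.$$

**Proof of Proposition 3.1.** For $x\in[1/4,3/4]$, Stirling's formula gives $(k+1)b_{ki}(x)\le C\sqrt{k+1}$ for all $i$. Let $k_0$ be a large constant.

For the bias, use (11) with $F=1/2+tu_m$, $t=c_1(k+1)^{-1/2}$ and $w=t^\alpha$, where $c_1\le1/10$ is small. By (12), the density belongs to $\mathcal F_0$. It gives mass between $w/6$ and $w/3$ to $I=[1/2,1/2+t/3]$, and the rest to $[2/3,1]$. If $k\ge k_0$, $x\in I$ and the $i$-th bin meets $[2/3,1]$, Hoeffding's inequality gives $b_{ki}(x)\le e^{-ck}$. Hence, as $t\le w$,
$$\mathbb E\int_I\hat f_k\le t\big\{C\sqrt{k+1}\,w+(k+1)e^{-ck}\big\}\le w/12.$$
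The risk is therefore at least $ck^{-\alpha/2}$. If $k<k_0$, the risk is at least $2^{-k_0}$, because $f$ vanishes on $[0,1/2)$ while $\hat f_k$ gives this interval mass at least $2^{-k-1}$.

For the variance, take $f$ uniform, $k\ge k_0$ and $x\in[1/4,3/4]$. Then $\hat f_k(x)$ is an average of $n$ independent variables with mean one, bounded by $C\sqrt k$. Their second moment $(k+1)\sum_ib_{ki}(x)^2$ is at least $c\sqrt k$, by the Chebyshev and Cauchy–Schwarz inequalities. So $Z=\hat f_k(x)-1$ has variance $v$ of order $\sqrt k/n$, and $\mathbb EZ^4\le3v^2+Cv^3$. By Hölder's inequality,
$$\mathbb E|Z|\ge v^{3/2}(\mathbb EZ^4)^{-1/2}\ge c\min(1,k^{1/4}n^{-1/2}).$$

Integrate over $x$. The bias bound proves the claim for $k\le n^{2/(2\alpha+1)}$, and the variance bound proves it for larger $k$. ■

For $m=1$ and $\beta>1$, the Bernstein estimator thus misses the minimax rate by a power of $n$. Table 1 gives the exponents for the three pole strengths simulated by Bouezmarni and Rolin (2003). They refer to the worst case over the class, which includes interior poles, and not to the three mixtures themselves.

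| | $\alpha=0.7$ | $\alpha=0.5$ | $\alpha=0.3$ |
|---|---|---|---|
| Minimax exponent $\theta$ | $2/5$ | $2/5$ | $3/8$ |
| Upper bound on the Bernstein exponent | $7/24$ | $1/4$ | $3/16$ |

Table 1: Exponents of the maximal $L_1$ risk for $m=d=1$ and $\beta=2$, where $\alpha^*=1/3$.
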